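# The Worst-Case Price of Depth for Tree Nets with Bounded Weights and $C^k$ Activation Functions

Claude

*Autonomous unpublished manuscript*

Known generalization bounds for deep nets with tree structures deteriorate with depth. We determine how much of this loss is unavoidable. Consider tree nets in a fixed input dimension, with depth $L\ge2$ and $A$ parameters of size at most $B$, trained on $m$ samples. Suppose that $m^\eta\le A\le m^{1-\eta}$ and $B\ge A^{1+\eta}$ for a fixed $\eta>0$. In the worst case over bounded activation functions with $k$ suitably decaying derivatives, $1\le k\le\infty$, the distribution-free minimax risk has, for large $m$, the exact order

$$\min\Big\{1,\ \frac Am\Big(\log m+\frac{L\log B}{k}+L\log\log B\Big)\Big\}.$$

The constants depend neither on $k$ nor on the shape of the tree. The depth terms in the lower bound come from an increasing $C^k$ perturbation of $\tanh$ and from a real-analytic example. Empirical risk minimization attains the upper bound.

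**Keywords:** deep nets, tree structure, minimax lower bounds, covering numbers, rational approximation

## 1. INTRODUCTION

Deep neural networks (deep nets) represent features such as rotation invariance with far fewer parameters than shallow ones [2, 3]. Learning theory attaches a cost to this gain, since the standard capacity estimates grow with the number of layers even when the number of parameters is fixed [4, 5]. Whether the cost is really incurred depends on the structure of the net and on its activation functions.

Chui, Lin and Zhou [1] studied deep nets with tree structures (tree nets), in which the output of each neuron is used only once. For bounded Lipschitz activation functions, depth $L$ and $A$ parameters of size at most $B$, they bounded the metric entropy at fixed accuracy by $O(AL\log B)$. For polynomially bounded weights and targets approximable at the rate $A^{-\beta}$, they deduced the learning rate

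$$L^{2\beta}\,m^{-\frac{2\beta}{2\beta+1}}\log m. \tag{1}$$

They read the first factor as a sign that deeper trees have larger variance, but gave no lower bound. It is not evident that one exists. The usual way to turn depth into capacity is bit extraction [5], which uses intermediate values several times, and a tree forbids this.

In this paper, we show that each layer of a tree costs, in the worst case, an order of $(\log B)/k+\log\log B$ bits per parameter, where $k$ is the number of suitably decaying derivatives of the activation functions. For $L\ge2$ and $B\asymp A^\alpha$ with $\alpha>1$, this has three consequences for (1). First, under the hypotheses of [1], the best possible rate is $(L\log m/m)^{2\beta/(2\beta+1)}$, so the depth factor can be reduced but not removed. Second, $k$ such derivatives replace $L$ by $1+L/k$ when $m$ is large, and by nothing of smaller order, even for strictly increasing sigmoids. Third, infinitely many replace $L\log m$ by $\log m+L\log\log m$, and analyticity gives no further gain in the worst case.

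The lower bounds involving $L$ use constructed activation functions and finitely supported input distributions. For the logistic function and the other examples named in [1], we obtain the exact order only when $L\log\log B=O(\log m)$.

## 2. TREE NETS WITH SMOOTH ACTIVATION FUNCTIONS

We use the model of [1]. Let $\mathbb I^d=[-1,1]^d$, $N_0=d$, $L\ge2$ and $N_1,\dots,N_L\ge2$. Consider the tree whose root lies in layer $L$ and whose nodes in layer $\ell\ge1$ have $N_\ell$ children each. Given activation functions $\phi_0,\dots,\phi_L$, a leaf and a node in layer $\ell$ compute, respectively,

$$H_0(\mathbf x)=\sum_{j=1}^{d}a_j\phi_0(w_jx^{(j)}+b_j),\qquad H_\ell(\mathbf x)=\sum_{j=1}^{N_\ell}a_j\phi_\ell\big(H_{\ell-1,j}(\mathbf x)+b_j\big), \tag{2}$$

where $H_{\ell-1,j}$ is the output of the $j$-th child. Every node has its own parameters. The number $n=N_1\cdots N_L$ of leaves and the number $A$ of parameters satisfy

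$$3dn\le A\le7dn,\qquad 2^L\le n. \tag{3}$$

Let $\mathcal H$ be the set of root functions with all parameters in $[-B,B]$. The class studied in [1] corresponds to $B=\mathcal RA^\alpha$ with $\mathcal R,\alpha\ge1$.

For $k\in\{1,2,\dots,\infty\}$, let $\Phi_k$ consist of the functions $\phi\in C^k(\mathbb R)$ such that

$$|\phi^{(j)}(t)|\le \frac{c_0^{\,j}\,(j!)^2}{(1+|t|)^{j}}\qquad\text{for all } t\in\mathbb R\text{ and all integers }0\le j\le k. \tag{4}$$

Here $c_0\ge1$ is fixed. We take it above an absolute constant, so that $\tanh$, the Gaussian and the examples of Theorem 1 are admitted. Every member of $\Phi_k$ is Lipschitz and bounded by 1, as required in [1].

We call the five examples named in [1] *standard*: the logistic, hyperbolic tangent, arctan, Gompertz and Gaussian functions. Each lies in $\Phi_\infty$ for a suitable $c_0$. For the arctan function, apply Cauchy's estimate on the discs $|z-t|<(1+|t|)/10$. The other four approach their limits exponentially fast in a horizontal strip. Hence $|\phi^{(j)}(t)|\le C^jj!\,e^{-c|t|}$ for $j\ge1$, and (4) follows from $(1+|t|)^je^{-c|t|}\le e^cc^{-j}j!$.

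Logarithms are natural and $1/\infty=0$. The cost of one layer will be

$$\Lambda_k(B):=\frac{\log B}{k}+\log\log B .$$

## 3. CAPACITY OF TREE NETS

We say that $\mathcal H$ *shatters* $\mathbf x_1,\dots,\mathbf x_P$ *with margin* $\gamma$ if, for every $s\in\{\pm1\}^P$, some $f\in\mathcal H$ satisfies $|f|\le1$ on $\mathbb I^d$ and $s_if(\mathbf x_i)\ge\gamma$ for all $i$. Our first theorem realizes both terms of $\Lambda_k(B)$ on every tree.

**Theorem 1.** *There are functions $\sigma_1,\sigma_2,\dots$ and $\psi$, and an absolute constant $B_0$, such that the following hold for every tree and every $B\ge B_0$ with $B\ge A\log B$.*

*(a) The function $\sigma_k$ lies in $\Phi_k$, is strictly increasing, and equals $\tanh$ outside $[1,2]$. If $k\le(\log B)/12$ and $\phi_0=\dots=\phi_L=\sigma_k$, then $\mathcal H$ shatters at least $nL(\log B)/(144k)$ points with margin $1/9$.*

*(b) The function $\psi$ lies in $\Phi_\infty$ and is real analytic. If $\phi_0(t)=e^{-t^2}$ and $\phi_1=\dots=\phi_L=\psi$, then $\mathcal H$ shatters at least $nL(\log\log B)/5$ points with margin $1/9$.*

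For fixed $d$, the case $k=1$ shows that the entropy bound $O(AL\log B)$ of [1, Theorem 1] has the right order under its hypotheses. To improve it for smoother functions, we cover the class on a sample only. Let $\pi$ denote truncation to $[-1,1]$. Let $\mathcal N_m(\varepsilon)$ be the largest $\varepsilon$-covering number of $\pi\mathcal H$ in the maximum norm over $m$ points of $\mathbb I^d$.

**Theorem 2.** *Let $1\le k\le\infty$, $\phi_0,\dots,\phi_L\in\Phi_k$ and $B\ge A$. For all $m\ge1$ and $0<\varepsilon\le1$,*

$$\log\mathcal N_m(\varepsilon)\le CA\Big(\log\frac{mA}{\varepsilon}+L\,\Lambda_k(B/\varepsilon)\Big), \tag{5}$$

*where $C$ depends only on $c_0$. For $k=1$ it suffices that each $\phi_\ell$ is $c_0$-Lipschitz and bounded by 1.*

Both proofs are in section 5. Shattering $P$ points with margin $1/9$ forces $2^P\le\mathcal N_P(1/10)$, and (5) then gives $P=O(A\log A+AL\Lambda_k(B))$. Thus, for fixed $d$, Theorem 1 is optimal up to constants and the additive term $A\log A$.

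The closest earlier lower bounds concern piecewise linear activation functions and nets that reuse intermediate values. Bartlett et al. [5] obtained nearly tight VC-dimension bounds by bit extraction. Ou and Bölcskei [6] determined the metric entropy of fully connected ReLU nets with bounded weights, using a packing by functions of very large amplitude; see also [7]. On the other side, the bounds of Karpinski and Macintyre [8] for Pfaffian activation functions do not involve $B$, but are of order $A^4$ for tree nets.

Our constructions borrow two ideas. Sontag [9] hid an oscillation in a sigmoid and exposed it through $\sigma(t)+\sigma(-t)$, which gives infinite VC-dimension for unbounded weights. Telgarsky [10] used iterated folding maps to separate depths. Specially chosen activation functions also appear in approximation theory [11–13]. Theorem 1 quantifies what these devices achieve in a tree when both the weights and the derivatives are constrained.

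Rational approximation of nets goes back to [14, 15] and is used in [16, 17], while sign counting goes back to [18, 19]. For $k=\infty$, Theorem 2 needs little beyond these tools. The new step concerns finite $k$. Errors can grow by a power of $B$ in each layer, so replacing each activation function by one rational approximant gives only $L^2(\log B)/k$ in (5). We split the function into scales and evaluate its finer scales on coarser approximations of their input, which removes one factor $L$. The resulting law resembles, and was suggested by, Yomdin's bound on the local volume growth of $C^k$ maps [20]. His theorem is not used in the proofs.

## 4. OPTIMAL GENERALIZATION ERROR ESTIMATES FOR TREE NETS

Let $D=\{(\mathbf x_i,y_i)\}_{i=1}^m$ be an independent sample from a distribution $\rho$ on $\mathbb I^d\times[-1,1]$. Write $f_\rho(\mathbf x)=E[y|\mathbf x]$, and let $\|\cdot\|_\rho$ be the $L^2$ norm for the input distribution. The empirical risk minimization (ERM) estimator of [1] is $\pi f_D$, where $f_D$ minimizes $\mathcal E_D(f)=\frac1m\sum_i(f(\mathbf x_i)-y_i)^2$ over $\mathcal H$.

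For $0\le\tau\le1$, let $\mathcal M_\tau$ be the set of all $\rho$ for which $f_\rho$ is within uniform distance $\tau$ of $\mathcal H$. The minimax risk is

$$e_m(\mathcal H,\tau):=\inf_{\hat f}\ \sup_{\rho\in\mathcal M_\tau}E\|\hat f-f_\rho\|_\rho^2,$$

where the infimum is over all estimators. We fix $0<\eta\le1/2$ and assume that

$$m^\eta\le A\le m^{1-\eta},\qquad B\ge A^{1+\eta}. \tag{6}$$

**Theorem 3.** *Assume (6), with $m$ sufficiently large in terms of $d$ and $\eta$. For all $1\le k\le\infty$ and $0\le\tau\le1$,*

$$\sup_{\phi_0,\dots,\phi_L\in\Phi_k}e_m(\mathcal H,\tau)\ \asymp\ \min\Big\{1,\ \tau^2+\frac Am\big(\log m+L\Lambda_k(B)\big)\Big\}, \tag{7}$$

*with constants depending only on $d,\eta,c_0$. ERM attains the upper bound for all activation functions allowed in Theorem 2. If $k\le\log B/\log\log B$, the lower bound holds with one strictly increasing function used in all layers.*

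There is no upper restriction on $B$. For $B=e^A$, the variance term is of order $A^2L/m$ when $k=1$ and $AL(\log m)/m$ when $k=\infty$. For polynomial weights we obtain the optimal form of (1).

**Corollary 1.** *Let $B=\mathcal RA^\alpha$ and $\tau=\tilde cA^{-\beta}$, where $\alpha>1$, $\mathcal R\ge1$ and $\tilde c,\beta>0$. Fix $0<\eta\le\alpha-1$ with $\eta<\frac1{2\beta+1}<1-\eta$, and put*

$$\kappa=(1+L/k)\log m+L\log\log m .$$

*For large $m$ and every tree with $m^\eta\le A\le m^{1-\eta}$, the left side of (7) is at least $c\,(\kappa/m)^{2\beta/(2\beta+1)}$. ERM attains this order whenever $A\asymp(m/\kappa)^{1/(2\beta+1)}$. The constants do not depend on $m$, $k$ or the tree.*

For $k=1$ the upper rate also follows by rebalancing $A$ in the argument of [1]. Corollary 1 shows that no other estimator or argument does better under those hypotheses. For the standard functions we have the following individual statement.

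**Theorem 4.** *Let one standard activation function $\phi$ be used in all layers. Under (6), for all sufficiently large $m$,*

$$c\,\frac{A\log m}{m}\le e_m(\mathcal H,0)\le C\,\frac{A(\log m+L\log\log B)}{m},$$

*where $c,C>0$ depend only on $\phi,d,\eta$.*

The two sides agree in order when $L\log\log B=O(\log m)$. For polynomial weights they differ by at most a factor $O(\log\log m)$ at any depth, by (3).

## 5. PROOFS OF MAIN RESULTS

All nets constructed below depend only on $x^{(1)}$, and unused neurons receive outer weight zero. We begin with a version of the classical shattering property of lacunary sines.

**Lemma 1.** *Let $P_1,\dots,P_p$ be $C^1$ functions on a closed interval of length 1, with $9^j\le P_j'\le2\cdot9^j$. For every $s\in\{\pm1\}^p$ there is a $\theta$ in this interval such that $s_j\sin P_j(\theta)\ge1/2$ for all $j$.*

*Proof:* Suppose that the first $j-1$ conditions hold on an interval of length at least $9^{1-j}$. Its image under $P_j$ has length at least $9>2\pi+2\pi/3$. The image therefore contains an interval of length $2\pi/3$ on which $s_j\sin\ge1/2$. The preimage of that interval has length at least $(\pi/3)9^{-j}\ge9^{-j}$, and we continue by induction. ∎

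**Proof of Theorem 1(a):** Let $\chi$ be the convolution of the indicator of $[-3/2,3/2]$ with $k+1$ copies of the uniform density on a centered interval of length $1/(k+1)$. Then $\chi\in C^k$, $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$, and $|\chi^{(j)}|\le(4k)^j$ for $j\le k$. For $p\ge1$ put

$$h_p=2^{-p-2},\quad c_p=1+6h_p,\quad \delta_p=e^{-12pk},\quad v_p(c_p+h_pu)=\delta_p\,\chi(u)\sin(2\cdot9^pu).$$

The function $v_p$ vanishes outside $(1+2^{-p},1+2^{1-p})$, and these intervals are disjoint. Since $(4k+2\cdot9^p)/h_p\le ke^{6p}$ and $k^j\le j!\,e^k$, Leibniz's rule gives

$$|v_p^{(j)}|\le\delta_p(ke^{6p})^j\le j!\,e^{-5pk},\qquad 0\le j\le k.$$

Hence $v=\sum_pv_p$ is a $C^k$ function supported in $[1,2]$, with $|v^{(j)}|\le j!/100$. Set $\sigma=\sigma_k=\tanh+v$. It satisfies (4) for $1\le j\le k$ with an absolute constant. It is strictly increasing because $\tanh'>0.07$ on $[1,2]$, and consequently $|\sigma|<1$.

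Now choose

$$p=\Big\lfloor\frac{(L-1)\log B}{12k}\Big\rfloor\ge\frac{L\log B}{48k},\qquad \lambda=\delta_p^{-1/(L-1)}\in[\sqrt B,B].$$

Group leaves with a common parent into pairs. This gives $n'$ pairs, with $n/3\le n'\le n/2$. Put $\xi=8n'x^{(1)}$. For $0\le i<n'$ and $\theta_i\in[1,2]$, let the two leaves of pair $i$ compute $\sigma(t_i)$ and $\sigma(-t_i)$, where

$$t_i=c_p+\theta_i(\xi-8i).$$

The leaf parameters are at most $9n\le3A\le B$ in modulus. In the other layers take zero biases, with weights $\lambda$ in layers $1,\dots,L-1$ and weights 1 in layer $L$.

Pair $i$ contributes $\lambda G(t_i)$ to its parent, where

$$G(t)=\tanh\sigma(t)+\tanh\sigma(-t).$$

We have $G(t)=0$ for $|t|\ge2$. Thus $G(t_i)\ne0$ implies $|\xi-8i|<4$, and at each input at most one pair $i$ contributes. Since $\sigma(0)=0$, the output is then $\sigma(z_{L-1})$, where $z_1=\lambda G(t_i)$ and $z_{\ell+1}=\lambda\sigma(z_\ell)$. In particular, the output is bounded by 1 everywhere.

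Consider the $n'p$ inputs given by

$$\xi=8i+9^{j-p}h_p/2,\qquad 0\le i<n',\ 1\le j\le p.$$

At such an input, $t_i\in[1,2]$ and $v(t_i)=\delta_p\sin(9^j\theta_i)$. By the mean value theorem,

$$G(t_i)=\tanh(\tanh t_i+v(t_i))-\tanh(\tanh t_i)=\gamma\,\delta_p\sin(9^j\theta_i)$$

for some $\gamma\in[2/5,1]$. Inductively $|z_\ell|\le\lambda^{\ell-L+1}\le1$, so $\sigma(z_\ell)=\gamma_\ell z_\ell$ with $1-z_\ell^2/3\le\gamma_\ell\le1$. As $\lambda\ge2$,

$$\prod_{\ell=1}^{L-1}\gamma_\ell\ge1-\frac13\sum_{r\ge0}4^{-r}=\frac59 .$$

The output is therefore $\sin(9^j\theta_i)$ times a factor of at least $2/9$. Applying Lemma 1 to each $\theta_i$ realizes every sign pattern with margin $1/9$. ∎

For part (b) we place very accurate copies of the Chebyshev polynomials $T_M$ inside one analytic function.

**Lemma 2.** *There is a real-analytic $\psi$ with $|\psi^{(j)}(t)|\le10^jj!\,(1+|t|)^{-j}$ for all $j\ge0$, such that for every $M\in\{9,9^2,\dots\}$,*

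$$\big|e^{3M^2}\psi\big(e^{2M}(2+u)\big)-T_M(u)\big|\le\exp(-e^M),\qquad |u|\le3/2. \tag{8}$$

*Proof:* For $\operatorname{Re}w>0$ let $E(w)=\exp(-we^{-1/w})$. Since $|e^{-1/w}-1|\le1/|w|$,

$$|E(w)|\le e^{1-\operatorname{Re}w};\qquad\text{also}\quad 0\le1-E(w)\le e^{-1/w}\ \text{ for }0<w\le1. \tag{9}$$

Define $\psi=\sum_M\psi_M$, where

$$F_M(z)=e^{-3M^2}\,T_M(e^{-2M}z-2)\,E\big(e^{-6M}(1+z^2)\big),$$

$$\psi_M(z)=F_M(z)\big[1-E\big(e^{-2M}(1+z^2)\big)\big].$$

Let $t\in\mathbb R$ and $|z-t|<(1+|t|)/10$. Then $\operatorname{Re}(1+z^2)\ge(1+t^2)/2$ and $|z|\le2\sqrt{1+t^2}$. Put $y=e^{-3M}\sqrt{1+t^2}$. From $|T_M(\zeta)|\le(2|\zeta|+1)^M$ and $My\le M^2+y^2/4$ we obtain

$$|F_M(z)|\le e^{-3M^2}(4e^{M+y})^Me^{1-y^2/2}\le\tfrac14e^{-M-y^2/4},\qquad |\psi_M(z)|\le e^{-M-y^2/4}. \tag{10}$$

So $\psi$ is holomorphic and bounded by 1 on each of these discs, and Cauchy's estimate gives the derivative bounds.

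Now let $t=e^{2M}(2+u)$ with $|u|\le3/2$, so that $e^{4M}/4\le1+t^2\le13e^{4M}$. Write $\omega=\exp(-e^{2M}/16)$. By (9), both cutoff factors in $\psi_M(t)$ lie in $[1-\omega,1]$. For $M'\le M/9$, (10) gives $|\psi_{M'}(t)|\le e^{-M'}\omega$. For $M'\ge9M$ the same bound holds, because (9) bounds the bracket in $\psi_{M'}(t)$ by $\omega$. The left side of (8) is thus at most $(2\cdot4^M+e^{3M^2})\omega$, which is less than $\exp(-e^M)$ for $M\ge9$. ∎

**Proof of Theorem 1(b):** Put $K=\log B$, and let $M$ be the largest power of 9 with $4M^2\le K$. Then $M>\sqrt K/18$. Put $\xi=2Knx^{(1)}$. For $0\le i<n$ and $|\theta_i|\le1/2$, let leaf $i$ compute

$$e^{2M}\theta_i\,e^{-(\xi-2Ki)^2}.$$

In the other layers take all biases equal to $2e^{2M}$. Take weights $e^{2M+3M^2}$ below the root and $e^{3M^2}/2$ at the root. All parameters are at most $\max\{e^{4M^2},2Kn\}\le B$ in modulus.

Normalize the node values by $Z_\ell=e^{-2M}H_\ell$ for $\ell<L$ and $Z_L=2H_L$. Then $Z_\ell=\sum_j\tilde T(Z_{\ell-1,j})$, where $\tilde T$ is the function compared with $T_M$ in (8). For $B_0$ large, $|\tilde T-T_M|\le e^{-K^2}$ on $[-3/2,3/2]$.

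Fix an input, and let $2Ki$ be a center nearest to $\xi$. Define ideal values $Z_\ell^*$ by keeping leaf $i$, setting the other leaves to zero and replacing $\tilde T$ by $T_M$. Since $T_M(0)=0$, all ideal values lie in $[-1,1]$, and

$$Z_L^*=T_Q\big(\theta_ie^{-(\xi-2Ki)^2}\big),\qquad Q=M^L=:9^p .$$

The error at each leaf is at most $e^{-K^2}$. By Markov's inequality, $|T_M'|\le M^24^M\le e^{2M}$ on $[-3/2,3/2]$. Induction over the layers gives

$$|Z_\ell-Z_\ell^*|\le N_1\cdots N_\ell\,(2e^{2M})^\ell e^{-K^2}\le e^{K+3ML-K^2}\le\tfrac14 .$$

The last inequality holds for $B_0$ large, since $L\le2K$ and $M\le\sqrt K$. It also keeps every $Z_\ell$ in $[-3/2,3/2]$, as the induction requires. In particular $|H_L|\le1$.

Consider the $np$ inputs $\xi=2Ki+\sqrt{(p-j)\log9}$, with $0\le i<n$ and $1\le j\le p$. Since $p\log9=L\log M<K^2$, the nearest center is $2Ki$. Since $Q\equiv1\pmod4$,

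$$Z_L^*=\sin P_j(\theta_i),\qquad P_j(\theta)=Q\arcsin(9^{j-p}\theta).$$

Lemma 1 applies on $[-1/2,1/2]$, so $H_L$ realizes every sign pattern with margin $\frac12(\frac12-\frac14)>\frac19$. Finally, $p=L\log M/\log9\ge L(\log\log B)/5$ for $B_0$ large. ∎

We turn to the upper bound. A rational function has *degree at most $D$ on a set* if it is a quotient of polynomials of degree at most $D$ whose denominator has no zero there. Such degree bounds add under sums and products, and multiply under composition with a univariate rational function. We use two classical results.

* (Newman [21].) For $\nu\ge5$, some rational function of degree at most $\nu$ on $[-1,1]$ approximates $|t|$ there within $3e^{-\sqrt\nu}$.
* (Warren [18], in the form of [19].) Any $s\ge A$ polynomials of degree at most $D$ in $A$ real variables take at most $(8eDs/A)^A$ sign vectors in $\{-1,0,1\}^s$. By padding, the bound $(8eDs)^A$ holds for every $s\ge1$.

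**Lemma 3.** *Let $R\ge10$, $2\le k\le\log R$, $\phi\in\Phi_k$ and $\lambda=R^{1/(k-1)}$. There are functions $\Delta_0,\Delta_1,\dots$ on $[-R,R]$ such that, for all $j,J\ge0$,*

$$\Big|\phi-\sum_{i=0}^J\Delta_i\Big|\le R^{-J},\qquad \operatorname{Lip}\Delta_j\le(c_0+1)R^{-j}. \tag{11}$$

*If $j\le J\le\log R$, then $\Delta_j$ is within $R^{-J}$ of a rational function of degree at most $C\lambda^{j+1}\log^6R$ on $[-R,R]$, where $C$ depends only on $c_0$.*

*Proof:* Fix $j$ and put $h=(2c_0^2k\lambda^{j+1})^{-1}$. The knots $\pm((1+h)^i-1)$, $i\ge0$, divide $[-R,R]$ into $p\le Ck\lambda^{j+1}\log R$ intervals. If $t_*$ is the endpoint of such an interval nearer to zero, its length is at most $h(1+|t_*|)$. On each interval, replace $\phi'$ by its Taylor polynomial of degree $k-2$ at $t_*$. By (4), the error is at most

$$\frac{c_0^k(k!)^2h^{k-1}}{(k-1)!}\le(2c_0^2kh)^{k-1}=R^{-j-1}.$$

Let $S_j$ be the continuous primitive of this piecewise polynomial with $S_j(0)=\phi(0)$. Then $\operatorname{Lip}(\phi-S_j)\le R^{-j-1}$ and $|\phi-S_j|\le R^{-j}$. Hence (11) holds with $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$.

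By continuity at the knots $t_i$, we can write

$$S_j(t)=P_0(t)+\sum_iP_i(t)\,|t-t_i|$$

with polynomials of degree less than $k$, where $2(t-t_i)P_i(t)$ is the difference of the two pieces meeting at $t_i$. Each Taylor polynomial above is bounded on $[-R,R]$ by $\Gamma=(2c_0k^2R)^k$. The mean value theorem then gives $|P_i|\le\Gamma$ for every knot.

Replace each $|t-t_i|$ by Newman's approximant, rescaled to $[-2R,2R]$. The resulting function has degree at most $k+p\nu$ and error at most $6pR\Gamma e^{-\sqrt\nu}$. Since $j,k,J\le\log R$, some $\nu\le C\log^4R$ makes this error at most $R^{-J}/2$. The degree is then at most $C\lambda^{j+1}\log^6R$. For $j\ge1$, subtract the corresponding approximant of $S_{j-1}$. ∎

**Proof of Theorem 2:** Put $R=(c_0+3)(B/\varepsilon)^3$. By (3), $N_\ell\le B$, $L+3\le B$ and $L+2\le\log R$. Call the inputs of $\phi_\ell$ in (2) the *arguments of layer $\ell$*, and regard the output as the argument of layer $L+1$. All arguments are bounded by $2B^2\le R-1$.

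First let $k=1$. Changing all parameters by at most $h$ changes the arguments of layer $\ell$ by at most $2R^\ell h$, by induction. A grid in $\Theta=[-B,B]^A$ therefore gives $\log\mathcal N_m(\varepsilon)\le CAL\log R$, which implies (5).

Now let $k\ge2$. We may assume $k\le\log R$, since replacing a larger $k$ by $\lfloor\log R\rfloor$ changes (5) only by a constant factor. Fix $\mathbf x$ and view the arguments as functions on $\Theta$. Let $\lambda=R^{1/(k-1)}$ and, with $C'=C'(c_0)$ large, define

$$D_0=1,\qquad D_{\ell+1}=C'(\log R)^7\,N_\ell\,\lambda^2D_\ell .$$

We claim that, for $0\le\ell\le L+1$ and $0\le J\le L+2-\ell$, every argument $Z$ of layer $\ell$ has a rational approximant $Z^{[J]}$ on $\Theta$ with

$$|Z-Z^{[J]}|\le R^{-J},\qquad \deg Z^{[J]}\le D_\ell\lambda^J. \tag{12}$$

For $\ell=0$ the arguments are linear in the parameters. For the induction step, let $Z=b+\sum_{i\le N_\ell}a_i\phi_\ell(Z_i)$, with $b=0$ at the output, and let $J\le L+1-\ell$. Apply Lemma 3 to $\phi_\ell$, and let $r_j$ approximate $\Delta_j$ within $R^{-J-1}$. Define

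$$Z^{[J]}=b+\sum_{i=1}^{N_\ell}a_i\sum_{j=0}^{J+1}r_j\big(Z_i^{[J+1-j]}\big).$$

All inputs of the $r_j$ lie in $[-R,R]$. By (11) and the induction hypothesis,

$$\big|\Delta_j(Z_i)-r_j(Z_i^{[J+1-j]})\big|\le(c_0+1)R^{-j}R^{-(J+1-j)}+R^{-J-1}=(c_0+2)R^{-J-1}.$$

Adding the truncation error from (11), we get

$$|Z-Z^{[J]}|\le N_\ell B\,(J+2)(c_0+3)R^{-J-1}\le(c_0+3)B^3R^{-J-1}\le R^{-J}.$$

The term $r_j(Z_i^{[J+1-j]})$ has degree at most

$$C\lambda^{j+1}\log^6R\cdot D_\ell\lambda^{J+1-j}=CD_\ell\lambda^{J+2}\log^6R,$$

a bound independent of $j$. There are at most $2N_\ell\log R$ such terms, and $b$ and the $a_i$ add at most $N_\ell+1$ to the degree. This proves (12).

Take $\ell=L+1$ and $J=1$. At each sample point $\mathbf x_i$, the output is within $1/R\le\varepsilon/4$ of a quotient $P_i/Q_i$ of degree at most $D=\lambda D_{L+1}$, with $Q_i>0$ on $\Theta$. In a tree $N_0N_1\cdots N_L\le A$, so

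$$\log D\le\log A+CL\Lambda_k(B/\varepsilon).$$

Consider the at most $5m/\varepsilon$ polynomials $P_i-tQ_i$, with $t\in\frac\varepsilon2\mathbb Z\cap[-1,1]$. If two parameter vectors give them the same signs, the truncated quotients differ by at most $\varepsilon/2$. The truncated nets then differ by at most $\varepsilon$ at every $\mathbf x_i$. Warren's bound gives $\mathcal N_m(\varepsilon)\le(40eDm/\varepsilon)^A$, which is (5). ∎

The statistical results rest on two standard tools. The first is Theorem 11.4 of Györfi et al. [22], with their parameters set to $B=1$, $\epsilon=1/2$, $\alpha=t$ and $\beta=1/m$.

**Lemma 4.** *For every $t>0$, the probability that some $f\in\pi\mathcal H$ satisfies*

$$\|f-f_\rho\|_\rho^2-2\big(\mathcal E_D(f)-\mathcal E_D(f_\rho)\big)\ge t+1/m$$

*is at most $14\,\mathcal N_m\big(\frac1{40m}\big)e^{-mt/2568}$.*

**Lemma 5.** *Let $f_1,\dots,f_K$, $K\ge16$, be bounded by 1 and within uniform distance $\tau$ of $\mathcal H$. Suppose that, in $L^2(\mu)$ for some probability measure $\mu$, $\|f_i\|\le\omega$ and $\|f_i-f_j\|\ge\gamma\omega>0$ for $i\ne j$. Then*

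$$e_m(\mathcal H,\tau)\ge\frac{\gamma^2}8\min\Big\{\omega^2,\frac{\log K}{4m}\Big\}.$$

*Proof:* Choose $0<\lambda\le1$ so that $\lambda^2\omega^2$ equals this minimum. Let $\rho_i$ have input distribution $\mu$ and labels $\pm1$ with conditional mean $\lambda f_i$. Since $\lambda\mathcal H\subseteq\mathcal H$, we have $\rho_i\in\mathcal M_\tau$. The Kullback–Leibler divergence of the sample from one with unbiased labels is at most $m\lambda^2\omega^2\le(\log K)/4$. By Fano's inequality [23], every test for $i$ errs with average probability at least $1-\frac14-\frac{\log2}{\log K}\ge\frac12$. When the test that selects the $\lambda f_i$ nearest to $\hat f$ errs, the estimation error is at least $\lambda\gamma\omega/2$. ∎

We also use the greedy code bound. For $q\ge16$, there are at least $q^r/(2^rq^{r/2})\ge q^{r/4}$ words of length $r$ over $q$ letters, any two of which differ in at least $r/2$ places. Take $q=16$ and read each letter as four signs. Lemma 5, with $\mu$ uniform on the shattered points, then gives for $P\ge16$

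$$\mathcal H\text{ shatters }P\text{ points with margin }\tfrac19\quad\Longrightarrow\quad e_m(\mathcal H,0)\ge c\min\{1,P/m\}. \tag{13}$$

Every function bounded by $\tau$ is within $\tau$ of $0\in\mathcal H$. The same code, applied to such functions with values $\pm\tau$ at $16m$ points, gives

$$e_m(\mathcal H,\tau)\ge c\tau^2. \tag{14}$$

It remains to account for the term $\log m$.

**Lemma 6.** *Let $\phi\in C^2(\mathbb R)$ be nonconstant, with $|\phi|\le1$ and $\phi'(t)=O((1+t^2)^{-1})$. Use $\phi$ in all layers. Under (6), $e_m(\mathcal H,0)\ge cA(\log m)/m$ for large $m$, where $c=c(\phi,d,\eta)>0$.*

*Proof:* The function $g(t)=\phi(t+1)-\phi(t)$ is $O((1+t^2)^{-1})$ and is not identically zero. Fix $t_0,t_1$ with $\phi'(t_0)\ne0$ and $g(t_1)\ne0$. Fix $K\ge1$ such that

$$\sum_{\nu\in\mathbb Z\setminus\{0\}}|g(t_1+K\nu)|\le|g(t_1)|/20 .$$

Put $I(z)=(\phi(t_0+z)-\phi(t_0))/\phi'(t_0)$, so that $I(0)=0$ and $I'(z)=1+O(|z|)$ near zero. Let $q=\lfloor m^{\eta^2/2}\rfloor$ and $\zeta=m^{-\eta/8}$.

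Discard one child of the root if $N_L$ is odd, and pair the remaining leaves with a common parent. This gives $n'\ge2n/9$ pairs. For $0\le i<n'$ choose $\nu_i\in\{iq,\dots,iq+q-1\}$, and put

$$\xi=n'qx^{(1)},\qquad u_i=t_1+K(\xi-\nu_i).$$

Let pair $i$ contribute $I(\zeta\phi(u_i+1))-I(\zeta\phi(u_i))$ to its parent. Each higher node adds the values of $I$ at its children, and the root does so with alternating signs. This has the form (2). Indeed, the constants in $I$ cancel in layer 1 and at the root, and elsewhere they are absorbed in the next bias. All parameters are $O(Aq)$, hence at most $B$ for large $m$.

Pair $i$ contributes $\zeta g(u_i)(1+O(\zeta))$. Also $\sum_i|g(u_i)|=O(1)$ uniformly, because the $\nu_i$ are distinct integers. Since $L\zeta\to0$, induction shows that every input of $I$ is $O(\zeta)$ and that each layer introduces a factor $1+O(\zeta)$, uniformly in the layer. For large $m$ the output is therefore

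$$f=\zeta\sum_i\pm g(u_i)\,(1+r_i(\mathbf x)),\qquad |r_i|\le1/20,$$

with signs independent of the $\nu_i$. In particular $|f|\le1$.

Let $\mu$ be uniform on the inputs $\xi=0,\dots,n'q-1$. Let $f^*$ equal $\pm\zeta g(t_1)$ at each $\xi=\nu_i$ and zero elsewhere. Its $L^2(\mu)$ norm is $\omega_0=\zeta|g(t_1)|/\sqrt q$. The difference $|f-f^*|$ is bounded by the convolution of the indicator of $\{\nu_i\}$ with a sequence of $\ell^1$ norm at most $\zeta|g(t_1)|/4$. Young's inequality gives $\|f-f^*\|\le\omega_0/4$.

If two choices of $(\nu_i)$ differ in at least $n'/2$ places, their functions $f^*$ are at least $\omega_0$ apart. The code bound thus provides $q^{n'/4}$ nets of norm at most $5\omega_0/4$ at mutual distances at least $\omega_0/2$. Since $\omega_0^2\ge cm^{-\eta/2}$ and $A/m\le m^{-\eta}$, Lemma 5 yields $e_m(\mathcal H,0)\ge cn'(\log q)/m$ for large $m$. Now use (3). ∎

**Proof of Theorem 3:** For every $h\in\mathcal H$ we have $\mathcal E_D(\pi f_D)\le\mathcal E_D(h)$. Integrating the tail bound of Lemma 4 gives

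$$E\|\pi f_D-f_\rho\|_\rho^2\le2\inf_{h\in\mathcal H}\|h-f_\rho\|_\rho^2+\frac Cm\Big(1+\log\mathcal N_m\big(\tfrac1{40m}\big)\Big).$$

By (6), $A\le m\le B^{1/\eta}$. Theorem 2 therefore bounds the logarithm by $CA(\log m+L\Lambda_k(B))$. The risk is also at most 4, and the upper bound follows.

For the lower bound, it suffices to obtain each of the four terms in (7), truncated at 1, for some choice of activation functions in $\Phi_k$. For large $m$, (6) implies $B\ge B_0$ and $B\ge A\log B$, so Theorem 1 applies.

* The term $\tau^2$ is given by (14).
* The term $A(\log m)/m$ follows from Lemma 6 with $\phi=\tanh$.
* The term $AL(\log\log B)/m$ follows from Theorem 1(b), (3) and (13).
* The term $AL(\log B)/(km)$ follows likewise from Theorem 1(a) if $k\le(\log B)/12$. For larger $k$ it is at most a constant times the preceding term.

If $k\le\log B/\log\log B$, then $k\le(\log B)/12$ for large $m$, and the fourth term dominates the third. Only the increasing functions $\tanh$ and $\sigma_k$ are then needed. ∎

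**Proof of Corollary 1:** Here $\log B\asymp\log m$, and $\kappa=O(\log^2m)$ by (3). The right side of (7) is therefore of order $A^{-2\beta}+A\kappa/m$. This sum is at least $(\kappa/m)^{2\beta/(2\beta+1)}$, and it has that order for the stated $A$. ∎

**Proof of Theorem 4:** Every standard function lies in $\Phi_\infty$ for some $c_0$ and satisfies the hypotheses of Lemma 6. Combine that lemma with the upper bound of Theorem 3 for $k=\infty$. ∎

## 6. CONCLUSION

We determined, under (6), the worst-case minimax risk of tree nets for every tree shape of depth at least two and every smoothness class $\Phi_k$. The depth dependence found in [1] is real under the hypotheses made there. Its leading term is divided by the number of decaying derivatives, and a doubly logarithmic cost per layer remains even for analytic activation functions. Our analytic example is not monotone. It remains open whether the term $L\log\log B$ is needed for the logistic function, or for increasing members of $\Phi_\infty$.
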